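# A Short Proof of Nonnegative Garrote Consistency in Identifiable Functional ANOVA Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Yuan (2007) for the nonnegative garrote in functional ANOVA models. The proof compares the minimum of the garrote criterion with its values at two points, and it inverts no matrix. Like the original argument, it requires that the initial estimate be consistent at the design points as well as in mean square, and that the nonzero components be linearly independent. If the tuning parameter $\lambda$ tends to zero more slowly than the initial error, selection is consistent and the squared error is $O_p(\lambda^2+1/n)$. Under these conditions we obtain Yuan's rate $O_p(\lambda^2)$ in every case in which it is true. Two examples show that neither requirement can be dropped.

## 1 Introduction

Suppose that a response $Y$ and predictors $X=(X_1,\dots,X_p)$ are recorded on $n$ independent units. A functional ANOVA model (Wahba, 1990) splits $E(Y\mid X)$ into main effects and interactions. Setting the constant aside and listing the retained terms as $f_1,\dots,f_q$, we have

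$$Y=f_1(X)+\dots+f_q(X)+\epsilon,\qquad E(\epsilon\mid X)=0. \tag{1}$$

In the additive model, $q=p$ and $f_j$ depends on $X_j$ alone. Component selection asks which of the $f_j$ vanish.

The nonnegative garrote of Breiman (1995) multiplies each term of an initial fit by a nonnegative factor and penalizes the sum of the factors. Zou (2006) and Yuan and Lin (2007) established its selection consistency in linear regression, and Yuan, Joseph and Zou (2009) added heredity constraints. Yuan (2007) carried the method over to (1). The main statistical result of that paper, its Theorem 2, says that a consistent initial estimate yields a garrote estimate that is consistent in both selection and estimation. For later work on additive models, see Cantoni, Flemming and Ronchetti (2011).

Results of this kind have been proved in several ways. Yuan (2007) sorts the components into four classes according to their true and estimated status. He solves the normal equations on the selected set, partitions a generalized inverse, and derives a contradiction from a Schur complement. A second auxiliary minimization then gives the rate. For Gaussian linear models of growing dimension, Zhang, Jeng and Liu (2008) write down a candidate solution on the true support and verify both its positivity and the remaining Karush–Kuhn–Tucker inequalities. In that setting they allow smaller tuning parameters than we do. Matsui et al. (2018) study a kernel garrote with factors confined to $[0,1]$, using uniform convergence of the loss and of its derivatives.

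Our proof needs no formula for the solution. Comparing the minimizer with the zero vector shows that the residual is no longer than the response, and this removes every null component. Comparing it with the indicator of the true model then gives the rate. Because selection is settled first, the columns whose norms tend to zero never enter a Gram matrix.

Both ingredients have precedents. Yuan (2007, at and after equation (24)) already applies the Cauchy–Schwarz inequality to a projection of the response. Applied instead to the garrote's own residual, it becomes a crude screening test of the kind developed for the lasso by El Ghaoui, Viallon and Rabbani (2010). The second comparison is the familiar basic inequality (Bühlmann and van de Geer, 2011, Chapter 6). Our contribution is to observe that these two steps, in this order, make up the whole proof.

Section 2 defines the estimate. Section 3 states the theorem and explains the conditions that are implicit in the original version. Section 4 gives two counterexamples, and Section 5 concludes. Complete proofs are in the Appendix.

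## 2 Method

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)$ from a fixed model (1), with $X\in[0,1]^p$ and $E\epsilon^2<\infty$. We take the $f_j$ to be bounded, as they are in the Sobolev reproducing kernel spaces of Yuan (2007). Write

$$\|g\|^2=\int g^2\,dP_X,\qquad \langle g,h\rangle_n=\frac1n\sum_{i=1}^n g(x_i)h(x_i),\qquad \|g\|_n^2=\langle g,g\rangle_n .$$

The empirical notation also applies to the vectors $y$ and $\epsilon$ of responses and errors. The Euclidean norm is denoted by $|\cdot|$.

Let $\tilde f_1,\dots,\tilde f_q$ be initial estimates, which may be computed from the same data. For a deterministic $\lambda=\lambda_n>0$, let $\hat d$ minimize

$$Q(d)=\frac12\Big\|y-\sum_{j=1}^q d_j\tilde f_j\Big\|_n^2+\lambda\sum_{j=1}^q d_j\qquad\text{over } d\in[0,\infty)^q. \tag{2}$$

This is Yuan's criterion (7) divided by $n$. A minimizer exists because $Q$ is continuous and $Q(d)\ge\lambda\sum_j d_j$. It need not be unique, and any measurable choice is allowed. The nonnegative garrote estimate is $\hat f_j=\hat d_j\tilde f_j$.

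## 3 Asymptotic Properties

Let $S=\{j:\|f_j\|>0\}$ be the true model, and put

$$v^2=\sum_{j\in S}E\{\epsilon^2f_j(X)^2\}<\infty .$$

We use two conditions.

**(A)** For each $j$, both $\|\tilde f_j-f_j\|$ and $\|\tilde f_j-f_j\|_n$ are $O_p(\delta_n)$.

**(B)** The functions $f_j$, $j\in S$, are linearly independent in $L_2(P_X)$.

**Theorem 1.** *Suppose that (A) and (B) hold, that $\lambda\to0$, and that $\delta_n=o(\lambda)$. Then*

$$P(\hat f_j=0\text{ for all }j\notin S)\to1 \tag{3}$$

*and*

$$\max_j\|\hat f_j-f_j\|^2=O_p(\lambda^2+v^2/n). \tag{4}$$

*In particular, the left side of (4) is $O_p(\lambda^2)$ whenever $v/\sqrt n=O(\lambda)$. The same bounds hold for $\|\cdot\|_n$, and (3) does not require (B).*

By (4), every nonzero component is also retained with probability tending to one.

Yuan's Theorem 2 asserts (3) and the rate $O_p(\lambda^2)$, with mean square consistency as the only stated assumption on the initial estimate. Theorem 1 makes three further points explicit. The original proof relies on each of them, and without any one of them the assertion is false.

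*The noise term.* The step from (26) to (27) in Yuan (2007) absorbs a noise term of order $v/\sqrt n$ into $O_p(\lambda)$. This is valid whenever $\delta_n$ is no faster than the parametric rate, since then $n^{-1/2}=O(\delta_n)=o(\lambda)$. The next result shows that Theorem 1 omits no case in which the original rate holds.

**Proposition 1.** *Under the assumptions of Theorem 1, $\max_j\|\hat f_j-f_j\|^2=O_p(\lambda^2)$ if and only if $v/\sqrt n=O(\lambda)$.*

*Identifiability.* The same step needs the Gram matrix of the true components to be nonsingular, which is (B). This is automatic under the usual ANOVA side conditions if $X$ has a positive density on $[0,1]^p$. Indeed, a linear relation would then hold Lebesgue almost everywhere, whereas the components are orthogonal under Lebesgue measure.

*The two norms.* The display after (24) in Yuan (2007) bounds the length of a null column by $O_p(\sqrt n\,\delta_n)$. The consistency assumption is therefore being used at the design points, as in (A). In two common situations, the population version alone is enough.

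**Proposition 2.** *Suppose that $\|\tilde f_j-f_j\|=O_p(\delta_n)$ for each $j$, where $\delta_n=o(\lambda)$, and that one of the following holds.*

*(i) The initial estimates are independent of the sample used in (2).*

*(ii) The model is additive, each $X_j$ has a density bounded away from zero on $[0,1]$, and each $g_j=\tilde f_j-f_j$ is absolutely continuous with $\int_0^1(g_j')^2=O_p(n\lambda^2)$.*

*Then (A) holds with $\delta_n$ replaced by $(\delta_n\lambda)^{1/2}$, which is still $o(\lambda)$.*

When $n^{-1/2}=O(\lambda)$, the derivative bound in (ii) holds as soon as the first-order Sobolev norms of the errors are bounded in probability.

## 4 Examples

In both examples, $\delta_n=n^{-1/2}$, $\lambda=n^{-1/4}$ and $n\ge2$.

### 4.1 Inconsistency at the Design Points

Let $p=q=1$ and $f_1=0$. Let $X$ be uniform and let $\epsilon$ be an independent random sign. Choose a smooth $\phi$ supported on $[-1,1]$ with $\phi(0)=1$ and $\int\phi=0$, and set

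$$\tilde f_1(t)=\sum_{i=1}^n y_i\,\phi\{(t-x_i)/w\}.$$

Almost surely, we can take $w>0$ so small that the summands have disjoint supports inside $[0,1]$ and $\|\tilde f_1\|^2=nw\int\phi^2\le\delta_n^2$. The population half of (A) then holds, and (B) is vacuous.

However, $\tilde f_1(x_i)=y_i$, so $Q(d)=\frac12(1-d)^2+\lambda d$ and $\hat d_1=1-\lambda>0$. The null component is selected with probability one.

### 4.2 Linearly Dependent Components

Let $p=q=2$, let $X_1=X_2$ be uniform, and let $f_j(X)=X_j-\frac12$. Take $\tilde f_1=(1+\delta_n)f_1$ and $\tilde f_2=f_2$, so that (A) holds.

If $d_2>0$, replacing $(d_1,d_2)$ by $(d_1+d_2/(1+\delta_n),\,0)$ preserves the fitted values and lowers the penalty. Hence $\hat d_2=0$ and $\|\hat f_2-f_2\|^2=1/12$ for every $n$. Thus (4) can fail without (B).

## 5 Conclusion

Under (A) and (B), the consistency theorem follows from comparing the garrote with the empty model and with the unshrunk true model. Null components enter the proof only through $\max_{j\notin S}\|\tilde f_j\|_n$. They may therefore be collinear, and their number may grow with $n$, provided that this maximum is $o_p(\lambda)$ and the true model stays fixed. An unknown constant $\mu$ in (1) needs no new argument either, if one subtracts from $y$ an estimate of $\mu$ with error $O_p(\delta_n)$. As in the original theorem, the rate of the initial estimate is assumed, and nothing is claimed about choosing $\lambda$ by cross-validation.

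## Appendix

**Proof of Theorem 1.** By the law of large numbers and (A), the norms $\|y\|_n$, $\|\epsilon\|_n$, $\|\tilde f_j\|_n$ and $\|\tilde f_j\|$ are all $O_p(1)$.

*Selection.* Let $r=y-\sum_j\hat d_j\tilde f_j$. Since $Q(\hat d)\le Q(0)$, we have $\|r\|_n\le\|y\|_n$. If $\hat d_j>0$, the $j$th partial derivative of $Q$ vanishes at $\hat d$, so

$$\lambda=\langle\tilde f_j,r\rangle_n\le\|\tilde f_j\|_n\,\|y\|_n .$$

For $j\notin S$, the right side is $O_p(\delta_n)=o_p(\lambda)$. Hence the event $\mathcal E=\{\hat d_j=0\text{ for all }j\notin S\}$ has probability tending to one. This proves (3), and also (4) if $S$ is empty.

*Estimation.* Let $1_S$ be the indicator vector of $S$, and let $u=y-\sum_{j\in S}\tilde f_j$ be its residual. For $j,k\in S$, put

$$h_j=\hat d_j-1,\qquad b_j=\langle\tilde f_j,u\rangle_n-\lambda,\qquad G_{jk}=\langle\tilde f_j,\tilde f_k\rangle_n .$$

On $\mathcal E$, expanding the square gives

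$$0\ge Q(\hat d)-Q(1_S)=\tfrac12h^\top Gh-b^\top h. \tag{5}$$

By (A) and the law of large numbers, $G$ converges in probability to the Gram matrix of $(f_j)_{j\in S}$ in $L_2(P_X)$, which is positive definite by (B). So for some constant $\kappa>0$, with probability tending to one,

$$\kappa|h|^2\le h^\top Gh\le2|b|\,|h| .$$

Since $u-\epsilon=\sum_{k\in S}(f_k-\tilde f_k)$, condition (A) and the Cauchy–Schwarz inequality give

$$b_j+\lambda-\langle f_j,\epsilon\rangle_n=\langle\tilde f_j,u-\epsilon\rangle_n+\langle\tilde f_j-f_j,\epsilon\rangle_n=O_p(\delta_n). \tag{6}$$

The average $\langle f_j,\epsilon\rangle_n$ has mean zero and variance at most $v^2/n$. Therefore $|b|$, and with it $|h|$, is $O_p(\lambda+v/\sqrt n)$. For $j\in S$, in either norm,

$$\|\hat f_j-f_j\|\le|h_j|\,\|\tilde f_j\|+\|\tilde f_j-f_j\|=O_p(\lambda+v/\sqrt n).$$

For $j\notin S$, the error is zero on $\mathcal E$. This proves (4). ∎

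The two remaining proofs concern the scope of the theorem and are not used above.

**Proof of Proposition 1.** Sufficiency is part of Theorem 1. For necessity, assume the rate $O_p(\lambda^2)$ and $v>0$, the case $v=0$ being trivial. For $j\in S$,

$$|h_j|\,\|\tilde f_j\|\le\|\hat f_j-f_j\|+\|\tilde f_j-f_j\|=O_p(\lambda),$$

and $\|\tilde f_j\|\to\|f_j\|>0$ in probability. Thus $|h|=O_p(\lambda)$.

With probability tending to one, $\hat d$ is then positive on $S$ and zero elsewhere. In that case the partial derivatives of $Q$ indexed by $S$ vanish, which says that $Gh=b$. Hence $|b|=O_p(\lambda)$, and (6) gives $\langle f_j,\epsilon\rangle_n=O_p(\lambda)$ for all $j\in S$.

Choose $j$ with $E\{\epsilon^2f_j(X)^2\}>0$. By the central limit theorem, $\sqrt n\langle f_j,\epsilon\rangle_n$ has a nondegenerate normal limit. It is also $O_p(\sqrt n\,\lambda)$, so $\sqrt n\,\lambda$ cannot tend to zero along any subsequence. Therefore $n^{-1/2}=O(\lambda)$. ∎

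**Proof of Proposition 2.** Fix $j$ and write $g=\tilde f_j-f_j$. Since $\delta_n^2=O(\delta_n\lambda)$, it suffices to show that $\|g\|_n^2=O_p(\delta_n^2+\delta_n\lambda)$.

In case (i), $E(\|g\|_n^2\mid g)=\|g\|^2$. Markov's inequality gives $P(\|g\|_n^2>M\|g\|^2)\le1/M$ for every $M>0$, so $\|g\|_n^2=O_p(\delta_n^2)$.

In case (ii), let $F$ and $F_n$ be the true and empirical distribution functions of $X_j$, and let $c>0$ be a lower bound for its density. Integration by parts, as in Koksma's inequality, followed by the Cauchy–Schwarz inequality gives

$$\|g\|_n^2-\|g\|^2=-2\int_0^1(F_n-F)\,g\,g'\le2\sup_t|F_n(t)-F(t)|\;c^{-1/2}\|g\|\Big(\int_0^1(g')^2\Big)^{1/2}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $P(\sup_t|F_n(t)-F(t)|>s)\le2e^{-2ns^2}$ for all $s>0$. The right side above is therefore $O_p(n^{-1/2})\,O_p(\delta_n)\,O_p(\sqrt n\,\lambda)=O_p(\delta_n\lambda)$. ∎
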